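\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Entropy crisis and frozen phase of the mixed $p$-spin glass model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sherrington--Kirkpatrick model has positive entropy at every positive temperature, while the random energy model freezes into a few configurations. The mixed $p$-spin model with interactions of all orders lies between the two, and this article locates the boundary. For Ising spins in a uniform field, with centered Gaussian $p$-spin terms of summable variances $w_p$, the entropy per spin vanishes at a positive temperature if and only if $\sum_p\min(p,P)w_p$ grows at least as fast as a positive multiple of $\log P$. For $w_p\asymp p^{-a}$ the threshold is $a=2$, and it is unchanged by mean couplings $\mu_p$ with $\sum_p p|\mu_p|<\infty$. For $w_p=1/(p(p-1))$, $p\ge2$, and zero means, the freezing temperature is exactly $1/\sqrt2$. Apart from one borderline case, which does not occur for $1<a<2$, the frozen phase in a uniform field is also determined microscopically. The Gibbs weights of individual configurations converge to a Poisson--Dirichlet law, and the lowest energy levels are spaced as in the random energy model.
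\end{abstract}

\maketitle

\section{Introduction}

A spin glass has competing random interactions and, as a result, a complicated set of low-energy configurations. Two solvable models describe this set in opposite ways. The Sherrington--Kirkpatrick (SK) model \cite{SK} has pairwise interactions, and its Gibbs measure is spread over exponentially many configurations at every positive temperature. In Derrida's random energy model (REM) \cite{Derrida} the energies are independent. Its entropy reaches zero at a positive temperature, below which a few configurations carry almost all the weight. This is the simplest realization of the entropy crisis that Kauzmann \cite{Kauzmann} found by extrapolating data on supercooled liquids.

The replica symmetric entropy of the SK model also reaches zero, but this crisis is spurious. The solution has already become unstable \cite{AT} and must be replaced by that of Parisi \cite{Parisi}, proved in \cite{Guerra,Talagrand,Panchenko}. For a $p$-spin interaction, Gardner \cite{Gardner} found a similar instability of the one-step solution. Both pictures have recently been made rigorous, by Lopatto \cite{Lopatto} and Zhou \cite{Zhou}. For exponentially decaying mixtures, infinitely many steps of symmetry breaking are needed at zero temperature \cite{ACZ}.

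The order parameter that separates the two behaviors is the overlap. In the frozen REM two replicas coincide with positive probability. Results of this kind are known for the REM and its hierarchical versions \cite{Bovier}, for the REM in a random field \cite{AK}, and for the $NK$ model with $K/N$ large enough \cite{CT}. In these models one spin flip changes the covariance by an amount of order $N$. For the pure spherical $p$-spin model, Poisson statistics hold for the deepest critical points \cite{SZ}. To my knowledge, no criterion for freezing has been given for Ising models whose covariance is a fixed continuous function of the overlap.

The pure $p$-spin model tends to the REM as $p\to\infty$ \cite{Derrida,GM}. Talebi \cite{Talebi} derived equations of state and stability conditions for the Hamiltonian that contains all orders $1\le p\le N$ at once, each with its own mean and variance. This raises the question of which of these Hamiltonians have a true entropy crisis. The answer is governed by one number $\kappa\in[0,\infty]$, defined in Eq.~(\ref{kappa}) from the tail of the variances.
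\begin{itemize}
\item In a uniform field, the inverse freezing temperature $\beta_K$ is finite if and only if $\kappa>0$, and $\beta_K\ge\sqrt{2/\kappa}$ (Theorem~\ref{T1}).
\item At zero uniform field, this bound is attained by an explicit class of mixtures. For power-law variances, the criterion also holds with mean couplings of all orders whose sum is a Lipschitz function of the magnetization (Theorem~\ref{T2}).
\item In a uniform field, whenever the bound is strict, the Gibbs weights in the frozen phase and the lowest level spacings are those of the REM (Theorem~\ref{T3}).
\end{itemize}

The proofs use two ideas. The first is to write the Parisi functional in the form used by Mourrat \cite{Mourrat}, normalized so that the temperature enters only as a bound on the mass of a measure. Freezing then means that this bound is inactive. The second is that the disorder, conditioned on one Gibbs sample, has a strongly log-concave law. This excludes thermal excitations of every size between one spin and a small fraction of the system. Log-concavity after pinning a configuration was used by Aronow and Lopatto \cite{AL} for free energy fluctuations. I also use the diffusion representation and optimality conditions of \cite{AC,JT1,JT2}, and Panchenko's derivation \cite{PanchenkoGG} of the Ghirlanda--Guerra identities \cite{GG} from differentiability.

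\section{Model}

For $S,S'\in\{-1,1\}^N$ let $m(S)=N^{-1}\sum_iS_i$ and $R(S,S')=N^{-1}\sum_iS_iS_i'$. The Hamiltonian, with the sign chosen so that $-H$ is the energy, is
\begin{equation}\label{H}
H(S)=\sum_{p\ge1}\sqrt{w_p}\,H_p(S)+N\mu(m(S)),\qquad
H_p(S)=N^{-\frac{p-1}2}\sum_{i_1,\dots,i_p=1}^N g_{i_1\dots i_p}S_{i_1}\cdots S_{i_p},
\end{equation}
where the $g_{i_1\dots i_p}$ are independent standard Gaussians. The random part has covariance $N\xi(R(S,S'))$. The standing assumptions are
\[
\xi(q)=\sum_{p\ge1}w_pq^p,\quad w_p\ge0,\quad 0<\xi(1)<\infty,\qquad
\mu(m)=\sum_{p\ge1}\mu_pm^p,\quad \sum_p p|\mu_p|<\infty .
\]
In particular $\xi'(1)$ may be infinite. The term $w_1$ is a Gaussian random field. \emph{The model in a uniform field} $h\in\mathbb R$ is the case $\mu(m)=hm$.

The Gibbs measure is $G(S)=e^{\beta H(S)}/Z$. Replicas $S^1,S^2,\dots$ are independent samples from $G$, with overlaps $R_{ll'}$ and average $\langle\cdot\rangle$. Probabilities refer to the joint law of disorder and replicas. Put
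\[
f(\beta)=\lim_{N\to\infty}\frac{\E\log Z}{\beta N},\qquad f(\infty)=\lim_{\beta\to\infty}f(\beta)=\lim_{N\to\infty}\frac{\E\max H}{N}.
\]
The limits are shown to exist below. The function $f$ is convex and nondecreasing in $T=1/\beta$, and it diverges as $\beta\to0$. The inverse freezing temperature is
\[
\beta_K=\inf\{\beta>0: f(\beta)=f(\infty)\}\in(0,\infty].
\]
In a uniform field I also write $f(\beta,h)$ and $\beta_K(h)$.

At finite $N$ the derivative in $T$ is the mean entropy per spin. By convexity, it tends to zero for $\beta>\beta_K$. For $\beta<\beta_K$ it stays positive, because the entropy is at least $-\log\max G$, whose mean is $\beta N(f(\beta)-f(\infty))+o(N)$. An entropy crisis therefore occurs exactly when $\beta_K<\infty$.

In \cite{Talebi} the sums run over $p\le N$ and $i_1<\dots<i_p$, and the coupling density has mean $\mu_pp!/N^{p-1}$ and variance $w_pp!/N^{p-1}$, where $w_p=\sigma_p^2/2$. The fraction of $p$-tuples with a repeated index is at most $\min(1,p^2/N)$. The means and covariances of the two Hamiltonians thus differ by $o(N)$ uniformly, and Gaussian interpolation gives the same $f$. Theorems~\ref{T1} and \ref{T2} hold for both versions. Theorem~\ref{T3} concerns Eq.~(\ref{H}).

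Finally, define
\begin{equation}\label{kappa}
D(\varepsilon)=\xi(1)-\xi(1-\varepsilon),\qquad
\kappa=\liminf_{\varepsilon\downarrow0}\frac{D(\varepsilon)}{\varepsilon\log(1/\varepsilon)},\qquad
\kappa_0=\liminf_{q\uparrow1}\,(1-q)\xi''(q).
\end{equation}
Integration gives $\kappa_0\le\kappa$. Since $1-(1-1/P)^p\asymp\min(p/P,1)$,
\[
\kappa>0\quad\Longleftrightarrow\quad\liminf_{P\to\infty}\frac{1}{\log P}\sum_p\min(p,P)\,w_p>0 .
\]
If $w_p\asymp p^{-a}$ as $p\to\infty$, then $\kappa_0$ and $\kappa$ are both infinite for $1<a<2$, both finite and positive for $a=2$, and both zero for $a>2$. The condition $\kappa>0$ implies $\xi'(1)=\infty$. The example $w_p\sim1/(p^2\log p)$ shows that the converse fails.

\section{Analysis}

The model is in a uniform field $h$ unless stated otherwise, and $W$ is a standard Brownian motion.

\subsection{Free energy}

Let $\nu$ be a nonzero, finitely supported measure on $[0,\infty)$, with total mass $|\nu|$ and distribution function $\gamma(s)=\nu([0,s])$. Put $\psi_b(x)=b^{-1}\log(2\cosh bx)$, with $\psi_0=\infty$. Let $\Psi=\Psi_\nu$ solve
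\begin{equation}\label{pde}
\partial_s\Psi+\tfrac12\left[\partial_x^2\Psi-\gamma(s)(1-u^2)\right]=0,\qquad u=\partial_x\Psi,
\end{equation}
with $\Psi(s,\cdot)=\psi_{|\nu|}$ for $s\ge\max\operatorname{supp}\nu$. This is consistent, since $\psi_b$ is a stationary solution when $\gamma=b$. If $\gamma$ is constant on $[s,s+r)$, then
\begin{equation}\label{CH}
\Psi(s,x)=\frac1\gamma\log\E\, e^{\gamma\Psi(s+r,\,x+W_r)}-\frac{\gamma r}2,
\end{equation}
which is read as a plain expectation if $\gamma=0$. Define
\begin{equation}\label{Q}
\Q(\nu)=\Psi_\nu(0,h)+\frac12\int L\,d\nu,\qquad L(s)=\max_{0\le\varepsilon\le1}\,[D(\varepsilon)-\varepsilon s].
\end{equation}
The function $L$ is continuous, nonnegative and nonincreasing. Note that $\Q$ does not depend on $\beta$, and $\Psi_\nu$ does not depend on $\xi$.

\begin{lemma}\label{L1}
Let $\nu,\tilde\nu$ be nonzero and finitely supported.

(i) $\Psi$ is even in $x$, $|u|<1$, and $\gamma(s)(1-u^2)\le\partial_xu\le|\nu|(1-u^2)$. Moreover $\tanh(\gamma(s)x)\le u\le\tanh(|\nu|x)$ for $x\ge0$, and $|x|\le\Psi\le\psi_{\gamma(s)}(x)$.

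(ii) If $dY_s=\frac12\gamma(s)(u+\tilde u)(s,Y_s)\,ds+dW_s$ and $Y_0=h$, then
\begin{equation}\label{comp}
\Psi_\nu(0,h)-\Psi_{\tilde\nu}(0,h)=\frac12\int_0^\infty(\tilde\gamma-\gamma)(s)\,\E\left[1-\tilde u(s,Y_s)^2\right]ds .
\end{equation}

(iii) Suppose $\gamma(s_0),\tilde\gamma(s_0)\ge A>0$, and put $\omega(s)=e^{-A^2(s-s_0)_+/2}$. Then the expectation in Eq.~(\ref{comp}) is at most $\omega(s)$, and for $s_0\le r\le\infty$,
\begin{equation}\label{lip}
|\Psi_\nu(0,h)-\Psi_{\tilde\nu}(0,h)|\le\frac{\omega(r)}A+\frac12\int_0^r|\gamma-\tilde\gamma|\,\omega\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $\E^*$ be the expectation at time $s+r$ tilted by the exponential in Eq.~(\ref{CH}). Differentiation gives
\[
u(s,x)=\E^*u,\qquad \partial_xu(s,x)=\E^*\partial_xu+\gamma\operatorname{Var}^*u,\qquad 1-u(s,x)^2=\E^*(1-u^2)+\operatorname{Var}^*u .
\]
The first assertions of (i) follow by backward induction, because $\gamma$ is nondecreasing. Integrating $\partial_x\operatorname{artanh}u$ from $0$ gives the bounds on $u$. The same induction shows that $\Psi-|x|\to0$ as $|x|\to\infty$. Hence $\Psi-|x|=\int_{|x|}^\infty(1-u)$, which gives the bounds on $\Psi$.

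The difference $V=\Psi_\nu-\Psi_{\tilde\nu}$ satisfies
\[
\partial_sV+\tfrac12\partial_x^2V+\tfrac12\gamma(u+\tilde u)\partial_xV=-\tfrac12(\tilde\gamma-\gamma)(1-\tilde u^2).
\]
By It\^o's formula, $V(0,h)$ equals $\E V(r,Y_r)$ plus the right side of Eq.~(\ref{comp}) with the integral stopped at $r$. For $s\ge s_0$, the drift of $Y$ is odd and at least $A\tanh Ax$ for $x\ge0$. The generator of $Y$, applied to $\sech Ax$, is therefore at most
\[
A^2\sech Ax\,\left(\tanh^2Ax-\tfrac12\right)-A^2\sech Ax\,\tanh^2Ax=-\tfrac12A^2\sech Ax .
\]
Thus $\E\sech(AY_s)\le\omega(s)$. For $s\ge s_0$, part (i) gives $1-\tilde u^2\le\sech Ax$ and $|V|\le\psi_A(x)-|x|\le A^{-1}\sech Ax$. This proves (iii). Suitable $A$ and $s_0$ always exist, so letting $r\to\infty$ proves (ii).
\end{proof}

Let $\M$ be the set of nonzero, locally finite measures on $[0,\infty)$, with the vague topology. By Eq.~(\ref{lip}), $\Psi_\nu(0,\cdot)$ extends to $\nu\in\M$ continuously in the uniform norm, and Eq.~(\ref{lip}) remains true. This defines $\Q$ on $\M$. It also defines $\Psi_\nu(s,\cdot)$, as the value at time zero for the shifted function $\gamma(s+\cdot)$. On measures of mass at most $b$ one has $0\le\partial_x^2\Psi\le b$. There $u$ is Lipschitz in $x$ and continuous in $(\nu,s)$, uniformly in $x$. The diffusions then depend continuously on the measures, and parts (ii) and (iii) hold for all finite $\nu,\tilde\nu\in\M$.

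\begin{lemma}\label{L2}
For $0<\beta<\infty$ the limit $f(\beta)$ exists, and
\begin{equation}\label{var}
f(\beta)=\inf\{\Q(\nu):\nu\text{ finitely supported},\ |\nu|=\beta\}=\min\{\Q(\nu):\nu\in\M,\ |\nu|\le\beta\}.
\end{equation}
If $\xi'(1)=\infty$, then also $f(\infty)=\min_\M\Q$.
\end{lemma}

\begin{proof}
First let $\xi$ be a polynomial. The Parisi formula \cite{Guerra,Talagrand,Panchenko} states that
\[
f(\beta)=\inf_\zeta\Big\{\E\,\Phi(0,h+W_{\xi'(0)})-\frac\beta2\int_0^1q\,\xi''(q)\,\zeta([0,q])\,dq\Big\}.
\]
Here $\zeta$ runs over finitely supported probability measures on $[0,1]$, and $\Phi$ solves $\partial_q\Phi+\frac12\xi''[\partial_x^2\Phi+\beta\zeta([0,q])(\partial_x\Phi)^2]=0$ with $\Phi(1,\cdot)=\psi_\beta$. Let $\nu$ be the image of $\beta\zeta$ under $\xi'$. Then
\[
\Phi(q,x)=\Psi_\nu(\xi'(q),x)+\frac\beta2\int_q^1\xi''(t)\zeta([0,t])\,dt,\qquad L(\xi'(q))=\int_q^1(1-t)\xi''(t)\,dt,
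\]
so the expression in braces equals $\Q(\nu)$.

This is the first equality in Eq.~(\ref{var}), with supports restricted to $[\xi'(0),\xi'(1)]$. Eq.~(\ref{comp}) removes the restriction. Moving an atom down to $\xi'(1)$ does not increase $\Psi_\nu(0,h)$, and $L=0$ in that range. Moving an atom up to $\xi'(0)$ increases $\Psi_\nu(0,h)$ by at most half its mass times the distance. It decreases $\frac12\int L\,d\nu$ by exactly that amount, since $L'=-1$ in that range.

For general $\xi$, deleting the terms $p>P$ changes $(\beta N)^{-1}\E\log Z$ by at most $\frac\beta2\sum_{p>P}w_p$, by Jensen's inequality. The same bound holds for the change in $\Q(\nu)$ when $|\nu|=\beta$. The first equality follows.

Given $\nu\in\M$, restrict it to $[0,n]$ and move its mass to the right onto a fine grid. This does not increase $|\nu|$ or $\int L\,d\nu$. In the limit one obtains
\begin{equation}\label{lower}
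\Q(\nu)\ge f(|\nu|).
\end{equation}

It remains to show that the minima exist. The functional $\Q$ is lower semicontinuous on $\M$. Eq.~(\ref{pde}) and $\Psi\ge|x|$ give $\Psi_\nu(0,h)\ge\E|W_s|-s\gamma(s)/2$. Hence $\Q(\nu)\le K$ forces $\gamma(s_0)\ge2/s_0$, where $\E|W_{s_0}|=K+1$, and a minimizing sequence cannot tend to the zero measure. Such a sequence is locally bounded if $|\nu|\le\beta$. It is also locally bounded if $\xi'(1)=\infty$, because then $L>0$ and $\gamma(s)\le2K/L(s)$. Any vague limit point is a minimizer.
\end{proof}

Two standard facts will be used. First, a convex function that is touched from above by a differentiable function is differentiable at the point of contact. Thus $\partial_hf(\beta,h)=u(0,h)$ for any minimizer in Eq.~(\ref{var}).

Second, let $yU(S)$ be a term of $H$, with $U=H_p$ or $U=Nm$. If $f$ is differentiable in $y$, then
\begin{equation}\label{conc}
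\E\langle|U/N-\partial_yf|\rangle\to0 .
\end{equation}
Indeed, the Gibbs weight of the set $\{\pm(U/N-\partial_yf)>\eta\}$ is at most $e^{-\beta\delta N(\eta\pm\partial_yf)}Z(y\pm\delta)/Z(y)$. For small $\delta>0$ this tends to zero in probability, by Gaussian concentration of $\log Z$. Uniform integrability follows from $\E\max U^2=O(N^2)$.

\subsection{Entropy crisis}

\begin{theorem}\label{T1}
In any uniform field, $\beta_K<\infty$ if and only if $\kappa>0$. Moreover $\beta_K\ge\sqrt{2/\kappa}$.
\end{theorem}

The proof compares two quantities. Adding mass at a large time $s$ costs $L(s)/2$ per unit mass. It gains roughly $e^{-|\nu|^2s/2}$, the probability that the local field is still near zero at that time.

\begin{lemma}\label{L3}
If $\kappa>0$, $\nu$ minimizes $\Q$ on $\M$, and $|\nu|^2\kappa>2$, then $\nu$ has compact support.
\end{lemma}

\begin{proof}
Choose $0<A<|\nu|$ and $0<c<\kappa$ with $A^2c>2$, and $s_0$ with $\gamma(s_0)\ge A$. Taking $\varepsilon=e^{-1-s/c}$ in Eq.~(\ref{Q}) gives $L(s)\ge ce^{-1-s/c}$ for large $s$. Let $\nu^r$ be the restriction of $\nu$ to $[0,r]$, where $r\ge s_0$. Eq.~(\ref{lip}), with the integral over the whole half-line, and Fubini's theorem give
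\[
0\le\Q(\nu^r)-\Q(\nu)\le\int_{(r,\infty)}\left[A^{-2}e^{-A^2(s-s_0)/2}-\tfrac12L(s)\right]\nu(ds).
\]
For large $r$ the integrand is strictly negative, so $\nu((r,\infty))=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\kappa>0$. By Lemma~\ref{L2}, $\Q$ has a minimizer $\nu$ on $\M$. If its mass were infinite, Lemma~\ref{L3} would contradict local finiteness. So $|\nu|<\infty$, and Eq.~(\ref{lower}) gives $f(|\nu|)\le\Q(\nu)=f(\infty)$. Hence $\beta_K<\infty$.

Conversely, let $b=\beta_K<\infty$. Take a finitely supported $\nu$ of mass $b$, and put $\tilde\nu=\nu+\delta_r$. Lemma~\ref{L1}(i) and (ii) give
\begin{equation}\label{add}
f(\infty)\le\Q(\tilde\nu)\le\Q(\nu)+\frac12L(r)-\frac12\sech^2(b+1)\int_r^{r+1}\Prob(|Y_s|\le1)\,ds .
\end{equation}
The drift of $Y$ is bounded by $b$. By Girsanov's theorem there is a continuous martingale $U$, starting at zero and with quadratic variation at most $b^2s$ at time $s$, such that
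\[
\Prob(|Y_s|\le1)\ge\E\left[\mathbf 1_{\{|h+W_s|\le1\}}e^{U_s-b^2s/2}\right]
\ge e^{-b^2s/2-s^{2/3}}\left[\Prob(|h+W_s|\le1)-e^{-s^{1/3}/(2b^2)}\right].
\]
The last step uses the exponential martingale bound on $\Prob(U_s<-s^{2/3})$. The bracket has order $s^{-1/2}$, and the estimate is uniform in $\nu$.

Now take the infimum over $\nu$ in Eq.~(\ref{add}) and use $f(b)=f(\infty)$. For each $z>b^2/2$ this gives $c>0$ with $L(r)\ge ce^{-zr}$, first for large $r$ and then, by monotonicity, for all $r\ge0$. Since $D$ is concave, $D(\varepsilon)=L(s)+\varepsilon s$ at $s=D'(\varepsilon)$. Therefore
\[
D(\varepsilon)\ge\min_{s\in\mathbb R}\,(ce^{-zs}+\varepsilon s)=\frac\varepsilon z\Big(1+\log\frac{cz}\varepsilon\Big),
\]
so $\kappa\ge1/z$. Letting $z\downarrow b^2/2$ gives $\kappa\ge2/b^2$.
\end{proof}

When $\kappa>0$, let $\nu_*$ denote a minimizer in Eq.~(\ref{var}) at $\beta=\beta_K$. By Eq.~(\ref{lower}), it has mass exactly $\beta_K$ and minimizes $\Q$ on all of $\M$. It is therefore a minimizer at every $\beta\ge\beta_K$.

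In this case $\xi$ is strictly convex on $[0,1]$, and the maximum defining $L(s)$ is attained only at $\varepsilon=1-q(s)$. Here $q(s)=0$ for $s\le\xi'(0)$, and $q(s)=(\xi')^{-1}(s)<1$ otherwise. In particular $L'(s)=q(s)-1$.

\subsection{Equation of state, stability and the freezing temperature}

\begin{theorem}\label{T2}
(a) Suppose $\mu=0$, $0<\kappa<\infty$, and $(1-q)\xi''(q)\ge\kappa$ on $[0,1)$. Then $\beta_K=\sqrt{2/\kappa}$. In particular, if $w_p=1/(p(p-1))$ for $p\ge2$, then $\beta_K=\sqrt2$ for every $w_1\ge0$.

(b) If $\kappa_0>0$, then $\sup_h\beta_K(h)<\infty$ and $\limsup_{|h|\to\infty}\beta_K(h)\le2/\sqrt{\kappa_0}$.

(c) For every $\mu$ with $\sum_pp|\mu_p|<\infty$, the limit $f$ exists and $\inf_h\beta_K(h)\le\beta_K\le\sup_h\beta_K(h)$. Hence there is an entropy crisis if $\kappa_0>0$, and there is none if $\kappa=0$. For $w_p\asymp p^{-a}$ with $a>1$, it occurs if and only if $a\le2$.
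\end{theorem}

For $1<a<2$, part (b) says that a sufficiently strong field freezes the system at any given temperature. The proof uses the equation of state and the stability condition at the largest point of the support. For measures with one or two atoms, Eq.~(\ref{state}) below has the form of the corresponding conditions in \cite{Talebi}.

\begin{lemma}\label{L4}
Suppose $\kappa>0$, and that $b=\beta_K$ satisfies $b^2\kappa>2$. Let $r=\max\operatorname{supp}\nu_*$ and $q=q(r)$. Let $dX_s=\gamma(s)u(s,X_s)\,ds+dW_s$, $X_0=h$, be the diffusion associated with $\nu_*$. Then $r=\xi'(q)$ and
\begin{equation}\label{state}
q=\E\tanh^2(bX_r),\qquad b^2\xi''(q)\,\E\sech^4(bX_r)\le1 .
\end{equation}
With $\lambda=\min(b,|h|/r)$, or $\lambda=0$ if $r=0$,
\begin{equation}\label{top}
(b^2-\lambda^2)(1-q)\xi''(q)\le2,\qquad 1-q\le\E\sech^2(b(h+W_r))\le e^{-\lambda^2r/2}.
\end{equation}
\end{lemma}

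\begin{proof}
Lemma~\ref{L3} gives $r<\infty$. Put $M(s)=\int_s^\infty\E[1-u(t,X_t)^2]\,dt$, a $C^1$ function. By Eq.~(\ref{comp}) and dominated convergence, the right derivative of $\Q(\nu_*+\eta\rho)$ at $\eta=0$ is $\frac12\int(L-M)\,d\rho$. The choices $\rho=\delta_s$ and $\rho=-\nu_*$ show that $L\ge M$ everywhere, with equality on the support of $\nu_*$. For $s\ge r$ one has $u=\tanh bx$ and $d\tanh(bX)=b\sech^2(bX)\,dW$. Thus
\[
M'(r)=-\E\sech^2(bX_r),\qquad M''(r+)=b^2\,\E\sech^4(bX_r).
\]
If $r>0$, then $L'(r)=M'(r)$, which is the equation of state. It gives $q>0$, so $r=\xi'(q)$ and $L''(r)=1/\xi''(q)$. The inequality $L''(r)\ge M''(r+)$ is the stability condition.

If $r=0$, then $L'(0)\ge M'(0)$ forces $h=0$. Comparison at second order forces $\xi'(0)=0$ and $b^2\xi''(0)\le1$, and all the claims follow. Assume from now on that $r>0$.

The first bound in Eq.~(\ref{top}) rests on a monotonicity property, of which a replica symmetric version appears in \cite{Lopatto}. Consider first a measure of mass $b$ with finite support in $[0,r]$. Let $P_s$ and $\varphi_s$ be the densities of $|X_s|$ and $|h+W_s|$, and put $v_s=P_se^{-\gamma(s)\Psi(s,\cdot)}$. I claim that $v_s/\varphi_s$ is nonincreasing on $[0,\infty)$.

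The ratio is constant before the first atom in $(0,r]$. At each atom it is multiplied by a negative power of $e^{\Psi}$, which is nonincreasing. Between atoms, $X$ is the Doob transform of Brownian motion given by Eq.~(\ref{CH}), so $v_s$ evolves by the reflected heat kernel, up to a factor independent of $x$. After a time $\delta$, the ratio at $x$ is thus proportional to the average of the old ratio under the probability density
\[
\text{const}\cdot\varphi_s(y)\,e^{-y^2/(2\delta)}\cosh(xy/\delta),\qquad y\ge0 .
\]
These densities increase stochastically with $x$, because $\partial_y\log\cosh(xy/\delta)$ increases with $x$. This proves the claim.

With $\theta=|h|/r$, it follows that $P_r(x)/(\cosh bx\,\cosh\theta x)$ is nonincreasing. If $\theta<b$, Chebyshev's inequality for two decreasing functions gives
\[
\frac{\E\sech^4(bX_r)}{\E\sech^2(bX_r)}\ge\frac{\int_0^\infty\sech^3bx\,\cosh\theta x\,dx}{\int_0^\infty\sech bx\,\cosh\theta x\,dx}=\frac{b^2-\theta^2}{2b^2}.
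\]
The equality follows by integrating $(\sech bx)''=b^2(\sech bx-2\sech^3bx)$ against $\cosh\theta x$. By approximation the inequality holds for $\nu_*$. Together with Eq.~(\ref{state}) it gives the first bound in Eq.~(\ref{top}), which is trivial if $\theta\ge b$.

The drift of $X$ points away from zero, so $|X_r|$ stochastically dominates $|h+W_r|$. Since $b\ge\lambda$ and $|h|\ge\lambda r$,
\[
1-q\le\E\sech^2(b(h+W_r))\le\E\sech(\lambda(\lambda r+W_r))
=e^{-\lambda^2r/2}\,\E\left[e^{\lambda W_r}\sech\lambda W_r\right]=e^{-\lambda^2r/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(a) Theorem~\ref{T1} gives $\sqrt{2/\kappa}\le\beta_K<\infty$. If the first inequality were strict, Eq.~(\ref{top}) with $\lambda=0$ would give $\beta_K^2\kappa\le2$, a contradiction. In the example, $\xi''(q)=1/(1-q)$ and $\kappa=1$.

(b) Fix $0<c<\kappa_0$. Choose $q_c\in(0,1)$ so that $(1-q)\xi''(q)\ge c$ and $\xi'(q)\ge c\log\frac1{1-q}$ for all $q\ge q_c$. Suppose $b=\beta_K(h)>2/\sqrt c$, so that Lemma~\ref{L4} applies. If $q\ge q_c$, Eq.~(\ref{top}) gives $\lambda^2\le2/c$ and then $b^2\le4/c$, which is false. Hence $r\le r_c:=\xi'(q_c)$, and
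\[
1-q_c\le\E\sech^2\big(2(h+W_r)/\sqrt c\big).
\]
This bounds $|h|$ by a constant depending only on $\xi$ and $c$. For such $h$, the inequality $\frac12bL(r_c)\le\Q(\nu_*)=f(\infty,h)$ bounds $b$. Both assertions follow.

(c) For $|m|\le1$ let $e_\beta(m)=\inf_h[f(\beta,h)-hm]$. Since $|h|\le f(\beta,h)\le|h|+f(\beta,0)$, this function is finite. It is concave and upper semicontinuous, hence continuous. The free energy for a general $\mu$ is
\begin{equation}\label{mean}
f(\beta)=\max_{|m|\le1}\,[\mu(m)+e_\beta(m)].
\end{equation}
For the upper bound, choose for each $m$ a nearly optimal $h$. On a small interval of magnetizations around $m$, the partition function is at most $e^{\beta N(\mu(m)-hm+\eta)}$ times the partition function in the field $h$, with $\eta>0$ arbitrarily small. Finitely many such intervals cover $[-1,1]$, and Gaussian concentration applies to each term. For the lower bound, let $|m|<1$. The infimum defining $e_\beta(m)$ is attained at some $h$ with $\partial_hf(\beta,h)=m$. By Eq.~(\ref{conc}), magnetizations near $m$ carry almost all of the partition function in this field. This gives the lower bound $\mu(m)+e_\beta(m)$.

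For $\beta\ge\sup_h\beta_K(h)$ the function $e_\beta$ does not depend on $\beta$, so $\beta_K\le\sup_h\beta_K(h)$.

Conversely, suppose $f(\beta)=f(2\beta)$, and let $m_*$ be a maximizer in Eq.~(\ref{mean}) at $2\beta$. Since $e_{2\beta}\le e_\beta$, it is also a maximizer at $\beta$, and $e_\beta(m_*)=e_{2\beta}(m_*)$. As $\mu$ is Lipschitz, $e_\beta$ has a finite supergradient $-h$ at $m_*$, even if $m_*=\pm1$. Eq.~(\ref{mean}) for the field $h$ gives
\[
f(\beta,h)=hm_*+e_\beta(m_*)=hm_*+e_{2\beta}(m_*)\le f(2\beta,h).
\]
Convexity and monotonicity in $T$ now imply $f(\beta,h)=f(\infty,h)$, so $\beta\ge\beta_K(h)$.
\end{proof}

\subsection{Frozen phase}

Zero entropy per spin still allows the Gibbs measure to spread over $e^{o(N)}$ configurations. The next theorem gives a much stronger conclusion.

Call the model \emph{symmetric} if $h=0$ and $\xi$ is even. In that case a \emph{state} is a pair $\{S,-S\}$, and otherwise it is a single configuration. Let $E_1\ge E_2\ge\cdots$ be the values of $H$ on the states, and $G_1\ge G_2\ge\cdots$ their Gibbs weights. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of unit rate on $(0,\infty)$.

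\begin{theorem}\label{T3}
Consider the model in a uniform field $h$, and suppose $\kappa>0$ and $\beta_K^2\kappa>2$. Let $\beta>\beta_K$. Then, as $N\to\infty$, the following hold.

(a) For some $\varepsilon_0>0$, the probability that two replicas lie in different states and satisfy $|R_{12}|\ge1-\varepsilon_0$ tends to zero.

(b) In the sense of finite-dimensional distributions,
\[
(G_j)_{j\ge1}\Longrightarrow\bigg(\frac{\Gamma_j^{-\beta/\beta_K}}{\sum_i\Gamma_i^{-\beta/\beta_K}}\bigg)_{j\ge1},\qquad
(E_1-E_j)_{j\ge1}\Longrightarrow\Big(\frac1{\beta_K}\log\frac{\Gamma_j}{\Gamma_1}\Big)_{j\ge1}.
\]

The hypothesis $\beta_K^2\kappa>2$ holds for every $h$ if $\kappa=\infty$, and for $h=0$ if $\kappa>\xi(1)/\log2$.
\end{theorem}

The first limit is the Poisson--Dirichlet law with parameter $\beta_K/\beta$. By Theorem~\ref{T1}, the only freezing models in a uniform field that are left out are those with $\beta_K^2\kappa=2$.

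For example, let $\xi(q)=\sum_{p\ge2}p^{-a}q^p$ and $h=0$. At $a=2$ one has $\kappa=1$ and $\xi(1)=\pi^2/6-1<\log2$. This family therefore has REM statistics for $1<a\le2$, and positive entropy at all positive temperatures for $a>2$. The theorem also applies to $\xi(q)=q^2+\delta\sum_{p\ge3}p^{-3/2}q^p$ for every $\delta>0$, although the free energy is then arbitrarily close to that of the SK model when $\delta$ is small.

\begin{proof}
Write $b=\beta_K$. Below, $p$ ranges over the infinitely many indices with $w_p>0$.

\emph{Step 1: energies and overlap identities.} Put $b_p=\int(1-q(s)^p)\,\nu_*(ds)$. Then $b_p>0$, and $b_p\to b$ as $p\to\infty$. The maximizer defining $L(s)$ is unique, so $\partial L(s)/\partial w_p=1-q(s)^p$. As a function of $y=\sqrt{w_p}$, the convex function $f(\beta)$ is touched from above by $\Q(\nu_*)$. Hence $\partial_yf=\sqrt{w_p}\,b_p$, and Eq.~(\ref{conc}) gives
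\begin{equation}\label{energy}
\E\langle|H_p/N-\sqrt{w_p}\,b_p|\rangle\to0 .
\end{equation}
Gaussian integration by parts in $\E\langle FH_p(S^1)\rangle$ then gives
\begin{equation}\label{GG}
\E\Big\langle F\Big(\sum_{l=1}^nR_{1l}^p-nR_{1,n+1}^p\Big)\Big\rangle=\frac{b_p}\beta\,\E\langle F\rangle+o(1),
\end{equation}
uniformly over nonrandom functions $F(S^1,\dots,S^n)$ with $|F|\le1$. The case $n=1$ says that $\E[1-R_{12}^p\mid S^1]\to b_p/\beta$ in $L^1$. Here the conditioning is on $S^1$ alone, and the disorder is averaged.

\emph{Step 2: overlaps near $-1$.} If the model is not symmetric, then $\Prob(R_{12}\le-1+\delta)\to0$ for some $\delta\in(0,1)$. To see this, suppose first that some odd $p$ occurs. If $R(S,S')\le-1+\delta$, then $H_p(S)+H_p(S')$ has variance at most $2Np\delta$. For small $\delta$, a union bound over $4^N$ pairs shows that all these sums are below $N\sqrt{w_p}\,b_p$ with probability tending to one. By Eq.~(\ref{energy}), the sum for two replicas is close to twice this value.

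Suppose next that $h\ne0$. The measure $\nu_*$ has compact support, so Eq.~(\ref{pde}) is the usual Parisi equation up to scaling and an additive function of time. Its solution is strictly convex in $x$ \cite{AC,JT1}. Thus $m(S^1)\to u(0,h)\ne0$ in probability, by Eq.~(\ref{conc}). The claim follows from $|m(S^1)+m(S^2)|\le1+R_{12}$.

In the symmetric case, set $\delta=1/2$.

\emph{Step 3: the second replica is often far from the first.} Choose $0<A<b$ and $0<c<\kappa$ with $A^2c>2$. For $1-\delta\le q<1$, with probability tending to one,
\[
1-R_{12}^p\le\big(1+(1-\delta)^p\big)\mathbf 1_{\{|R_{12}|\le q\}}+1-q^p .
\]
This uses Step 2, or the evenness of $p$ in the symmetric case. Take conditional expectations, choose $p$ large, and then choose $q$ close to $1$. By Step 1 there is a fixed $q<1$ such that, with probability tending to one, $S^1$ is a configuration $S$ satisfying
\begin{equation}\label{good}
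\beta\,\Prob(|R_{12}|\le q\mid S^1=S)\ge A .
\end{equation}

\emph{Step 4: isolation.} Write the random part of $H(S)$ as $g\cdot\phi(S)$. Here $g$ is a finite-dimensional standard Gaussian vector, and $\phi(S)\cdot\phi(S')=N\xi(R(S,S'))$. Fix $S$ satisfying Eq.~(\ref{good}), and let $\E_S$ denote expectation given $S^1=S$.

The conditional density of $g$ is proportional to $e^{-|g|^2/2}G(S)$, and $\log G(S)=\beta H(S)-\log Z$ is concave in $g$. The Brascamp--Lieb inequality \cite{BL} gives $\operatorname{Var}(g\cdot v)\le|v|^2$ for every density that is a standard Gaussian times a log-concave function. Applying it to all exponential tilts gives
\begin{equation}\label{subg}
\E_S\,e^{-z\,g\cdot v}\le\exp\left(-z\,\E_S[g\cdot v]+\tfrac12z^2|v|^2\right),\qquad z\in\mathbb R.
\end{equation}
Integration by parts identifies the mean:
\[
\E_S\,g=\E_S\nabla_g\log G(S)=\beta\phi(S)-\beta\,\E_S\,\phi(S^2).
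\]
Let $S'$ differ from $S$ in $k\ge1$ spins. Put $\varepsilon=2k/N$ and $v=\phi(S)-\phi(S')$, and assume $\varepsilon\le(1-q)/2$. Then $|v|^2=2ND(\varepsilon)$, and
\begin{equation}\label{shift}
\E_S[g\cdot v]=\beta N\,\E_S\left[D(\varepsilon)-\xi(R(S,S^2))+\xi(R(S',S^2))\right].
\end{equation}

The two overlaps in Eq.~(\ref{shift}) differ by at most $\varepsilon$. One has $|\xi'(t)|\le\xi'(|t|)$, and $\xi'(|t|)$ is even and convex on $(-1,1)$. Its integral over an interval of length $\varepsilon$ is therefore largest at either end, where it equals $D(\varepsilon)$. So the bracket in Eq.~(\ref{shift}) is always nonnegative. When $|R(S,S^2)|\le q$, it is at least $D(\varepsilon)-\varepsilon\xi'((1+q)/2)$. By Eq.~(\ref{good}),
\[
\E_S[g\cdot v]\ge NA\,D(\varepsilon)-CN\varepsilon ,
\]
where $C$ denotes constants independent of $N$, $k$ and $S$. The uniform field contributes at most $|h|N\varepsilon$ to $H(S')-H(S)$. Since $A/2\le\beta$,
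\[
G(S')\le\min\big(1,e^{\beta(H(S')-H(S))}\big)\le e^{\frac A2(H(S')-H(S))}.
\]
Eq.~(\ref{subg}) with $z=A/2$ now yields
\[
\Prob(S^2=S'\mid S^1=S)=\E_S\,G(S')\le\exp\left(-\tfrac14A^2ND(\varepsilon)+CN\varepsilon\right).
\]

There are at most $(2e/\varepsilon)^k$ choices of $S'$, and $D(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$. Put $\eta=A^2c/2-1>0$. For small $\varepsilon_0\le\delta$,
\[
\Prob(1-\varepsilon_0\le R_{12}<1\mid S^1=S)\le\sum_{1\le k\le\varepsilon_0N/2}\left[C\,(2k/N)^\eta\right]^k .
\]
Take $\varepsilon_0$ so small that $C\varepsilon_0^\eta\le1/2$. The sum then tends to zero by dominated convergence. Overlaps near $-1$ are handled by Step 2, or by the spin flip in the symmetric case. This proves (a).

\emph{Step 5: the limit law.} Let $I_{ll'}$ be the indicator that $S^l$ and $S^{l'}$ lie in the same state. By (a), $|R_{ll'}^p-I_{ll'}|\le(1-\varepsilon_0)^p$ with probability tending to one. Let $N\to\infty$ and then $p\to\infty$ in Eq.~(\ref{GG}). With $\alpha=b/\beta\in(0,1)$, this gives
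\[
n\,\E\langle FI_{1,n+1}\rangle=\E\Big\langle F\Big(\sum_{l=1}^nI_{1l}-\alpha\Big)\Big\rangle+o(1).
\]
Partition the replicas according to their states, and let $F$ be the indicator of a given partition of $\{1,\dots,n\}$. By exchangeability, in the limit replica $n+1$ joins a block $B$ with probability $(|B|-\alpha)/n$. By induction on $n$, the partition converges in law to the Chinese restaurant partition with parameters $(\alpha,0)$. The ranked frequencies of this partition are distributed as $\Gamma_j^{-1/\alpha}/\sum_i\Gamma_i^{-1/\alpha}$ \cite{Pitman}.

By the continuity of Kingman's correspondence, exchangeable partitions of $\mathbb N$ converge in law if and only if their ranked frequencies do \cite{Pitman,Bertoin}. At finite $N$ these frequencies are the $G_j$. This proves the first limit in (b). The second follows from $E_1-E_j=\beta^{-1}\log(G_1/G_j)$.

\emph{Step 6: the sufficient conditions.} The case $\kappa=\infty$ is immediate, since $\beta_K>0$. If $h=0$, then $S^1$ is uniform by gauge invariance, and the conditional law of $g$ has density $2^NG(S)$ relative to the Gaussian law. The Gaussian logarithmic Sobolev inequality \cite{Gross} bounds relative entropy by half the relative Fisher information. Averaging over $S$ gives
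\[
N\log2+\E\langle\log G(S^1)\rangle\le\frac{\beta^2}2\,\E\langle|\phi-\langle\phi\rangle|^2\rangle=\frac\beta2\,\E\langle H\rangle\le\frac{\beta N}2\sqrt{2\xi(1)\log2}.
\]
For $\beta>\beta_K$ the second term on the left is $o(N)$. Hence $\beta_K^2\ge2\log2/\xi(1)$, and $\kappa>\xi(1)/\log2$ implies $\beta_K^2\kappa>2$.
\end{proof}

\section{Conclusion}

For the mixed $p$-spin model in a uniform field, the existence of an entropy crisis depends only on the tail of the variances, through the condition $\kappa>0$. Unless $\beta_K^2\kappa=2$, the frozen phase has the Gibbs weights and level spacings of the random energy model.

It was observed in \cite{Talebi} that the term $p=1$ drops out of the left side of the stability conditions. In general this term still acts through the overlap and the local field. For the mixtures of Theorem~\ref{T2}(a), however, a centered Gaussian field has no effect at all on the freezing temperature.

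Three questions are not settled here. The first is the microscopic law when $\beta_K^2\kappa=2$, which includes all the mixtures of Theorem~\ref{T2}(a). The exponent in Step 4 vanishes in that case, and I expect the low-lying states to come with finite clusters of spin flips. The second is whether the strong-field limit of $\beta_K(h)$ equals $\sqrt{2/\kappa}$ when $w_p\sim\kappa p^{-2}$; the bounds above differ by a factor $\sqrt2$. The third is the criterion with nonlinear means for irregular mixtures with $\kappa_0=0<\kappa$.

\begin{thebibliography}{99}
\bibitem{SK} D. Sherrington and S. Kirkpatrick, Solvable model of a spin-glass, Phys. Rev. Lett. \textbf{35}, 1792 (1975).
\bibitem{Derrida} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B \textbf{24}, 2613 (1981).
\bibitem{Kauzmann} W. Kauzmann, The nature of the glassy state and the behavior of liquids at low temperatures, Chem. Rev. \textbf{43}, 219 (1948).
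\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, Stability of the Sherrington--Kirkpatrick solution of a spin glass model, J. Phys. A \textbf{11}, 983 (1978).
\bibitem{Parisi} G. Parisi, Infinite number of order parameters for spin-glasses, Phys. Rev. Lett. \textbf{43}, 1754 (1979).
\bibitem{Guerra} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Commun. Math. Phys. \textbf{233}, 1 (2003).
\bibitem{Talagrand} M. Talagrand, The Parisi formula, Ann. of Math. \textbf{163}, 221 (2006).
\bibitem{Panchenko} D. Panchenko, The Parisi formula for mixed $p$-spin models, Ann. Probab. \textbf{42}, 946 (2014); \emph{The Sherrington--Kirkpatrick Model} (Springer, 2013).
\bibitem{Gardner} E. Gardner, Spin glasses with $p$-spin interactions, Nucl. Phys. B \textbf{257}, 747 (1985).
\bibitem{Lopatto} P. Lopatto, Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model, arXiv:2604.11921.
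\bibitem{Zhou} Y. Zhou, On the Gardner transition in the Ising pure $p$-spin glass, arXiv:2408.14630; part II, arXiv:2608.06523.
\bibitem{ACZ} A. Auffinger, W.-K. Chen and Q. Zeng, The SK model is infinite step replica symmetry breaking at zero temperature, Commun. Pure Appl. Math. \textbf{73}, 921 (2020).
\bibitem{Bovier} A. Bovier, \emph{Statistical Mechanics of Disordered Systems} (Cambridge University Press, 2006).
\bibitem{AK} L.-P. Arguin and N. Kistler, Microcanonical analysis of the random energy model in a random magnetic field, J. Stat. Phys. \textbf{157}, 1 (2014).
\bibitem{CT} W.-K. Chen and S. Tang, On the fitness landscape in the $NK$ model, arXiv:2508.12464.
\bibitem{SZ} E. Subag and O. Zeitouni, The extremal process of critical points of the pure $p$-spin spherical spin glass model, Probab. Theory Relat. Fields \textbf{168}, 773 (2017).
\bibitem{GM} D. J. Gross and M. M\'ezard, The simplest spin glass, Nucl. Phys. B \textbf{240}, 431 (1984).
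\bibitem{Talebi} A. Talebi, Equations of state and stability condition of mixed $p$-spin glass model, arXiv preprint (June 2025).
\bibitem{Mourrat} J.-C. Mourrat, The Parisi formula is a Hamilton--Jacobi equation in Wasserstein space, Canad. J. Math. \textbf{74}, 607 (2022).
\bibitem{AL} P. M. Aronow and P. Lopatto, Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model, arXiv:2609.09103.
\bibitem{AC} A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, Commun. Math. Phys. \textbf{335}, 1429 (2015).
\bibitem{JT1} A. Jagannath and I. Tobasco, A dynamic programming approach to the Parisi functional, Proc. Amer. Math. Soc. \textbf{144}, 3135 (2016).
\bibitem{JT2} A. Jagannath and I. Tobasco, Some properties of the phase diagram for mixed $p$-spin glasses, Probab. Theory Relat. Fields \textbf{167}, 615 (2017).
\bibitem{PanchenkoGG} D. Panchenko, The Ghirlanda--Guerra identities for mixed $p$-spin model, C. R. Math. \textbf{348}, 189 (2010).
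\bibitem{GG} S. Ghirlanda and F. Guerra, General properties of overlap probability distributions in disordered spin systems, J. Phys. A \textbf{31}, 9149 (1998).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{Pitman} J. Pitman, \emph{Combinatorial Stochastic Processes}, Lecture Notes in Mathematics 1875 (Springer, 2006), Chapters 2--4.
\bibitem{Bertoin} J. Bertoin, \emph{Random Fragmentation and Coagulation Processes} (Cambridge University Press, 2006), Chapter 2.
\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. \textbf{97}, 1061 (1975).
\end{thebibliography}

\end{document}
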